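\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\Det}{\mathrm{Det}}
\newcommand{\Rand}{\mathrm{Rand}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal Online Revenue Maximization for Green Data Centers with Steady Supply, in the Limit of Patient Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A green data center tells each client, on arrival, whether and when its job will run, and it seeks to maximize revenue minus energy cost. Wang, Zhang, Yang and Li proposed randomization for this problem and analyzed it for identical jobs. We allow non-preemptive jobs of arbitrary lengths and widths. We determine what randomization is worth when the energy supply is constant and jobs are patient: each job fills at most a fraction $L$ of its window, and $L\to0$ with the number $M$ of machines fixed. Energy costs are convex, with marginal cost at most the service rate.

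For arbitrary widths, the optimal randomized competitive ratio is exactly $4$ in the worst case over $M$ and the cost function, while the deterministic ratio is unbounded. For equal widths, we find the optimal deterministic ratio and the optimal randomized ratio for every cost function. They differ exactly when the marginal profit takes at least two positive values, as when green and brown energy are both in use. At a flat price, both equal $1/(1-(M/(M+1))^M)$. The upper bounds extend to an exactly forecast, piecewise constant supply, at an additive loss for each change of supply.
\end{abstract}


\section{Introduction}

This paper concerns the admission and scheduling of batch jobs in a data center that has several sources of power. Some machines can run on free \emph{green energy}, and the others need \emph{brown energy} bought from the grid. Clients pay in proportion to the machine time they use, provided that their jobs finish on time. The operator must answer every request without knowing the later ones.

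Wang, Zhang, Yang and Li~\cite{WZYL} formulated this problem under the name GDC-RM. They gave lower bounds for two deterministic rules, First-Fit and Best-Fit, and argued that a random mixture of the two does better. Their analysis is confined to jobs of one length and one width. Their experiments use jobs of many lengths and widths, with windows five or twenty times as long as the jobs. This leaves the main question open: \emph{for such workloads, what is the best competitive ratio, and how much of it is due to randomization?}

We answer this question for a constant supply, in the limit where windows are long compared with jobs. Let $f(k)$ be the net profit of a time slot with $k$ busy machines. We assume that $f$ is concave and nondecreasing.

\begin{enumerate}
\item With arbitrary widths, a randomized algorithm has limiting ratio at most $4$ for every $M$ and $f$, and no smaller constant is possible. Deterministic algorithms have ratio at least $M$, even at a flat energy price. If $f$ is restricted to one green tier and one brown tier, the worst-case randomized ratio lies between $1+\sqrt5$ and $4$.

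\item With equal widths, the optimal deterministic ratio is a number $\delta(f)$ given by an $M$-step recurrence. The optimal randomized ratio is a number $\rho(f)$ given by a differential equation.

\item We have $\rho(f)\le\delta(f)\le2$, and $\rho(f)=\delta(f)$ if and only if $f(k)=f(1)\min\{k,b\}$ for some integer $b$. The common value is then
\[
R_b:=\frac{1}{1-\left(\frac{b}{b+1}\right)^{b}}.
\]
\end{enumerate}

In this regime, then, randomization has two sources of value: mixed widths and mixed energy prices. If neither is present, it gains nothing.

One idea underlies these results. By using jobs on many time scales, an adversary can force the work that an algorithm places on a slot to arrive like a Poisson stream. Conversely, by placing jobs at random cyclic shifts within suitable blocks, an algorithm can do essentially as well as that stream.


\subsection{Problem formulation}

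We use the model of~\cite{WZYL}, with a more general energy cost.

\paragraph*{Machine resources}
Time consists of unit slots $t=0,1,2,\dots$, and there are $M$ identical machines. The \emph{load} of a slot is the number of machines that are busy in it.

\paragraph*{Job requests}
Job $j$ has a release time $r_j$, a deadline $d_j$, a \emph{length} $p_j\ge1$ and a \emph{width} $q_j\in\{1,\dots,M\}$, all integers. If accepted, it occupies the same $q_j$ machines for $p_j$ consecutive slots of its \emph{window} $[r_j,d_j)$. Jobs are presented in order of release. As in the algorithms of~\cite{WZYL}, decisions are \emph{immediate}: on arrival, a job is either rejected or given its start time and machines, and this is final.

\paragraph*{Time-sensitive revenue}
A completed job pays $\beta p_jq_j$, where $\beta$ is the service rate. Its \emph{least service quality} is $L_j=p_j/(d_j-r_j)$. We assume that $L_j\le L$ for all $j$, where $L\in(0,1)$ is known. No bound on the ratio of job lengths is assumed.

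\paragraph*{Time-sensitive energy costs}
A slot with load $k$ earns $\beta k$ and pays a convex energy cost. The difference $f(k)$ is the slot's \emph{profile}. Throughout, $f$ is concave and nondecreasing on $\{0,\dots,M\}$, with $f(0)=0<f(1)$. We put $f(k)=f(M)$ for $k>M$. After scaling, $g$ units of green energy together with one brown price give the \emph{two-tier} profile
\[
f(k)=\min\{k,g\}+v\max\{k-g,0\},\qquad 0\le v\le1 .
\]
The profile $f(k)=k$ is called \emph{flat}.

A \emph{period} $P$ is a maximal interval of slots with the same profile $f_P$. When a job arrives, the profiles in its window are known. We write $\chi$ for the number of changes of profile, $p_{\max}$ for the largest length, and $f_{\max}=\max_Pf_P(M)$. The supply is \emph{constant} if $\chi=0$.

\paragraph*{Objective}
The net profit is the sum of the profits of all slots, and it is to be maximized. If all jobs have the same width $q$, we may replace $M$ by $\lfloor M/q\rfloor$ and $f(k)$ by $f(qk)$. We therefore treat equal widths as unit widths.


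\subsection{Related work}

The problem grew out of the GreenSlot scheduler of Goiri et al.~\cite{Goiri}. For identical jobs, Wang et al.~\cite{WZYL} state a ratio of $1.25$ for their algorithm Random-Fit. Their case analysis examines inputs on two adjacent slots, and we do not rely on it.

With unit widths and a flat profile, GDC-RM is online utilization maximization with slack $\kappa=1/L-1$. Without slack, no constant ratio is possible~\cite{LT}. Goldwasser~\cite{Gold} proved that the deterministic ratio on one machine is $2+1/\kappa$, and Kim and Chwa~\cite{KC} carried his greedy algorithm over to parallel machines. Schwiegelshohn and Schwiegelshohn~\cite{SS} and Jamalabadi et al.~\cite{JSS} obtained nearly tight deterministic bounds with immediate decisions for $\kappa\le1$. We settle the opposite end: as $\kappa\to\infty$, the ratio tends to $R_M$ for every $M$, with or without randomization.

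The constant $R_b$ has appeared before. It is the optimal deterministic ratio for online $b$-matching~\cite{KP}. Ding et al.~\cite{DESZ} attained $R_M$ for equal-length jobs with immediate decisions, and Ebenlendr and Sgall~\cite{ES} showed that this is optimal as $M\to\infty$. Our deterministic algorithm is a priced relative of the one in~\cite{DESZ}. For jobs of unit length and width at a flat price, Ranking~\cite{KVV} improves the ratio to $e/(e-1)$ for every $M$. Feng et al.~\cite{FTWW} showed, by a recursive construction, that $e/(e-1)$ remains optimal for matching with interval neighborhoods. Our lower bound shows that the gain of Ranking disappears once lengths may vary.

We borrow several tools. The prices for unit widths adapt the primal--dual method of Devanur and Jain~\cite{DJ}, who characterized fractional matching with concave returns by a differential equation. The prices for arbitrary widths are those of the greedy algorithm for submodular allocation~\cite{LLN}. Poisson averages of a concave function also govern offline coverage problems~\cite{BFF}. The coin that chooses between a greedy packing and the first item that overflows it comes from online knapsack~\cite{BKKR}.


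\section{Online Algorithms}

We first reduce all our lower bounds to a game on a single slot. We then treat deterministic algorithms, and after them randomized ones.

\begin{definition}[Competitive ratio]
An online algorithm is $c$-competitive if $\OPT-c\,\E[\ALG]$ is bounded above over all job sequences. Here $\OPT$ is the optimal offline net profit, $\ALG$ is the algorithm's net profit, and the sequence is fixed before any random choice is made.
\end{definition}

For a constant supply with profile $f$, let $\Det(f,L)$ and $\Rand(f,L)$ be the infima of the ratios achieved by deterministic and by randomized algorithms. We write $\Det_1$ and $\Rand_1$ when all widths are $1$.


\subsection{A race that limits every algorithm}

Fix $f$ and an integer $K\ge M$. A \emph{script} with $H$ steps names, for each step $i\in\{0,\dots,H-1\}$ and each load $k$, a pair $(n,q)$ of positive integers with $nq\le M$. The script is \emph{blind} if the pair does not depend on $k$.

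A player starts the \emph{race} with load $0$. Suppose that he enters step $i$ with load $k$, and that the script names $(n,q)$.
\begin{itemize}
\item With probability $1/K$ the race stops, and the adversary scores $f(nq)$.
\item Otherwise the load becomes $k+aq$, where $a\in\{0,\dots,n\}$ is random. The player chooses the law of $a$, subject to $k+aq\le M$ and $\E a\le n/K$.
\end{itemize}
If the race never stops, the adversary scores $0$. In either case, the player scores $f$ of his final load. Let $\val_K(c)$ be the minimum, over the player's strategies, of the adversary's expected score minus $c$ times the player's.

\begin{lemma}\label{lem:race}
Fix $f$, $c>0$ and $\gamma>0$. Suppose that for every large $K$ some script has $\val_K(c)\ge\gamma$. Then, for every large $K$, no deterministic algorithm is $c$-competitive on jobs that all have $L_j=1/K$ and the widths named by the script. If the scripts are blind, the same holds for randomized algorithms.
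\end{lemma}

\begin{IEEEproof}
\emph{The input.} For $0\le i\le H$ let $\ell_i=K^{3(H-i)}$. A \emph{cell} of level $i$ consists of $K$ consecutive \emph{segments} of $\ell_i$ slots each. For $i<H$, each segment is divided into $K^2$ cells of level $i+1$. In every cell of level below $H$, one segment is declared \emph{quiet}, uniformly and independently at random.

Take any number of consecutive cells of level $0$ and call them \emph{active}. At the first slot of an active cell of level $i<H$, let $k$ be the load already committed to that slot, and let the script name $(n,q)$. Release $n$ jobs of width $q$ and length $\ell_i$, whose window is the cell. The subcells of level $i+1$ are active, except for those in the quiet segment and the first one of every segment.

The offline schedule runs the jobs of each active cell in its quiet segment. These segments are pairwise disjoint, so the schedule is feasible.

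\emph{A random slot.} Fix a deterministic algorithm and choose a slot $\tau$ uniformly from the cells of level $0$. Let $Z$ be the offline profit at $\tau$ minus $c$ times the algorithm's profit at $\tau$. Let $C_i$ be the cell of level $i$ that contains $\tau$.

We descend through the levels, keeping the following invariant: $C_i$ is active, and the jobs of levels below $i$ put a constant load $k_i$ on it. Initially $k_0=0$. At level $i<H$, let $a$ be the number of jobs of $C_i$ that the algorithm runs at $\tau$. There are three cases.
\begin{itemize}
\item If $\tau$ is in the quiet segment of $C_i$, we \emph{stop}. Then $Z=f(nq)-cf(k_i+aq)$.
\item Otherwise, we \emph{abort} if $C_{i+1}$ is the first cell of its segment, or if the load due to the jobs of $C_i$ is not constant on $C_{i+1}$. Then $Z\ge-cf(M)$.
\item Otherwise, we continue with $k_{i+1}=k_i+aq$.
\end{itemize}
If level $H$ is reached, then $Z=-cf(k_H)$.

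Condition on $C_i$ and on the quiet segments of all cells not contained in $C_i$. This determines whether level $i$ is reached. It also determines the input up to and including the first slot of $C_i$. Since decisions are immediate, it determines the positions of the jobs of $C_i$. The slot $\tau\in C_i$ and the quiet segment of $C_i$ remain independent and uniform.

Each job of $C_i$ covers at most a fraction $1/K$ of the cell, so $\E a\le n/K$. Feasibility gives $k_i+aq\le M$. We stop with probability $1/K$, independently of $a$. Thus level $i$ is a legal step of the race, apart from two events. An abort has probability at most $(2M+1)/K^2$, because the jobs have at most $2M$ endpoints. A stop with $a>0$ has probability at most $M/K^2$.

Track the optimal value of the remaining race from the state $(i,k_i)$, replacing it by the stated value or bound for $Z$ when the descent ends. All these quantities lie in $[-cf(M),f(M)]$. A legal step cannot decrease the expectation, so each level that is reached decreases it by at most $(3M+1)(1+c)f(M)/K^2$. Level $i$ is reached with probability at most $(1-1/K)^i$. Hence, for large $K$,
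\[
\E Z\ \ge\ \val_K(c)-\frac{(3M+1)(1+c)f(M)}{K}\ \ge\ \frac{\gamma}{2}.
\]
So $\E[\OPT-c\,\ALG]$ is at least $\gamma/2$ times the number of slots, which is as large as we please. If the script is blind, the input distribution does not depend on the algorithm, and we may average over the coins of a randomized one.
\end{IEEEproof}

Since $1/K\le L$ for large $K$, every lower bound obtained from Lemma~\ref{lem:race} holds for all $L>0$.


\subsection{Competitive analysis of deterministic algorithms}

For real $w$, define
\[
h(w)=\max_{1\le n\le M}\frac{f(n)-w}{n}.
\]
This function is Lipschitz and strictly decreasing, with $h(0)=f(1)$ and $h(f(M))=0$. By definition,
\begin{equation}\label{eq:dual}
f(n)\le w+n\,h(w)\qquad\text{for } w\ge0,\ 0\le n\le M .
\end{equation}
Given $c\ge0$, consider the recurrence
\begin{equation}\label{eq:rec}
w_0=0,\qquad w_{k+1}=w_k+c\,\bigl(f(k+1)-f(k)\bigr)-h(w_k).
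\end{equation}
The value $w_M$ is continuous and strictly increasing in $c$. It is negative at $c=0$ and tends to infinity. Let $\delta(f)$ be the unique $c$ with $w_M=f(M)$. From now on, $w_k$ refers to $c=\delta(f)$.

We have $w_k=f(M)$ for all $k\ge M$. If one increment in~\eqref{eq:rec} were negative, all later ones would be, because $f$ is concave and $h$ is decreasing. Hence $w_k$ is nondecreasing. The \emph{prices} $h(w_k)$ are therefore nonincreasing, and $h(w_M)=0$.

The algorithm Priced-Fit is for unit widths. For each period $P=[a,b)$ and machine $i$, it keeps a pointer $e_{P,i}$, initially $a$. The price of the pair $(P,i)$ is $h(w_{i-1})$, computed from $f_P$.

\begin{algorithm}
\caption{Priced-Fit, on the arrival of job $j$}
\begin{algorithmic}[1]
\STATE Say that $j$ \emph{fits} $(P,i)$, where $P=[a,b)$, if $\max\{e_{P,i},r_j\}+p_j\le\min\{b,d_j\}$.
\IF{$j$ fits no pair}
\STATE reject $j$;
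\ELSE
\STATE choose a pair $(P,i)$ of highest price among those that $j$ fits;
\STATE start $j$ on machine $i$ at time $\max\{e_{P,i},r_j\}$, and move $e_{P,i}$ to its completion time.
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:det}
For unit widths, Priced-Fit satisfies
\[
\OPT\le\frac{\max_P\delta(f_P)}{1-L}\,\ALG+2\chi\,p_{\max}f_{\max}.
\]
For a constant supply, $\delta(f)\le\Det_1(f,L)\le\delta(f)/(1-L)$.
\end{theorem}

\begin{IEEEproof}
\emph{Upper bound.} Let $V_{P,i}$ be the total length placed on $(P,i)$. Let $E_{P,i}$ be the set of slots of $P$ that lie in the window of some job that did not fit $(P,i)$. Let $\chi_P\le2$ be the number of ends of $P$ at which the supply changes. We claim that
\begin{equation}\label{eq:ext}
|E_{P,i}|\le\frac{V_{P,i}}{1-L}+\chi_P\,p_{\max}.
\end{equation}

Suppose that $j$ does not fit $(P,i)$, where $P=[a,b)$, and let $I=[r_j,d_j)\cap P$. Every idle slot of machine $i$ in $[a,e_{P,i})$ precedes the release of an earlier job, and so precedes $r_j$. Therefore $I$ consists of a prefix in which machine $i$ is busy, followed by fewer than $p_j$ further slots.
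\begin{itemize}
\item If $I$ is the whole window, the prefix lies in a maximal busy run within $P$ of some length $\ell\ge(1-L)|I|$. Then $I$ extends beyond this run by at most $L|I|\le L\ell/(1-L)$ slots.
\item If $d_j>b$, the further slots are among the last $p_{\max}$ slots of $P$.
\item If $r_j<a$, then $I$ extends at most $p_{\max}$ slots beyond the busy run, possibly empty, that starts at $a$.
\end{itemize}
Summing over the busy runs proves~\eqref{eq:ext}.

Let $y_j$ be the price of the pair chosen for $j$, or $0$ if $j$ was rejected. For $t\in P$, put
\[
z(t)=\sum_{i=1}^M(w_i-w_{i-1})\,\mathbf 1[t\in E_{P,i}].
\]
Suppose that $t$ is in the window of $j$. The machines whose price in $P$ exceeds $y_j$ are $1,\dots,k$ for some $k\ge0$, and $j$ fitted none of them. Thus $z(t)\ge w_k$ and $h(z(t))\le h(w_k)\le y_j$.

Apply~\eqref{eq:dual} with $w=z(t)$ to each slot of the optimal schedule. With~\eqref{eq:ext} and~\eqref{eq:rec}, this gives
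\[
\OPT\le\sum_tz(t)+\sum_jp_jy_j
\le\frac1{1-L}\sum_{P,i}\delta(f_P)\bigl(f_P(i)-f_P(i-1)\bigr)V_{P,i}+2\chi\,p_{\max}f_{\max}.
\]
By concavity, a slot earns at least the sum of $f_P(i)-f_P(i-1)$ over its busy machines $i$. The upper bound follows.

\emph{Lower bound.} Write $\delta=\delta(f)$ and take $H=K^2$. At load $k$, the script names $(n,1)$, where $n$ attains the maximum in $h(w_k)$. Let $U(k)=w_k-\delta f(k)$. By~\eqref{eq:rec},
\begin{equation}\label{eq:U}
U(k+1)-U(k)=-h(w_k),
\end{equation}
so $U(k+a)\ge U(k)-a\,h(w_k)$. For every legal choice of the player,
\[
\frac{f(n)-\delta f(k)}K+\Bigl(1-\frac1K\Bigr)\E\,U(k+a)
\ \ge\ U(k)+\frac{f(n)-w_k-n\,h(w_k)}K=U(k).
\]
The race fails to stop with probability at most $e^{-K}$, and its payoff is then $-\delta f(k)\ge U(k)-f(M)$. Since $U(0)=0$, we get $\val_K(\delta)\ge-f(M)e^{-K}$. The adversary's expected score is always at least $f(1)(1-e^{-K})$. For $c<\delta$, it follows that $\val_K(c)\ge(1-c/\delta)f(1)-o(1)$. Now apply Lemma~\ref{lem:race}.
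\end{IEEEproof}

Mixed widths are much harder for deterministic algorithms.

\begin{theorem}\label{thm:detwide}
For the flat profile and every $L>0$, $\Det(f,L)\ge M$.
\end{theorem}

\begin{IEEEproof}
Take $H=K^2$. The script names $(1,1)$ at load $0$ and $(1,M)$ at every positive load. The player's load never exceeds $1$. At a stop, the two scores are either $1$ and $0$, or $M$ and $1$. For $c<M$, this gives $\val_K(c)\ge\min\{1,M-c\}-o(1)$, and Lemma~\ref{lem:race} applies.
\end{IEEEproof}


\subsection{Randomized algorithm Shift-Fit}

Let $\Poi(x)$ denote a Poisson variable with mean $x$, and put $F(x)=\E f(\Poi(x))$. The derivative $F'(x)=\E[f(\Poi(x)+1)-f(\Poi(x))]$ is nonnegative and nonincreasing. The randomized counterpart of~\eqref{eq:rec} is
\begin{equation}\label{eq:ode}
W(0)=0,\qquad W'(x)=c\,F'(x)-h(W(x)).
\end{equation}
A \emph{policy} is a function $n:[0,\infty)\to\{1,\dots,M\}$ with finitely many steps. It defines a random variable $X$ by
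\[
\Pr[X>x]=S(x):=\exp\Bigl(-\int_0^x\frac{du}{n(u)}\Bigr).
\]

\begin{lemma}\label{lem:ode}
There is exactly one $c\ge0$ for which the solution of~\eqref{eq:ode} is nondecreasing and stays in $[0,f(M)]$. This number, denoted $\rho(f)$, satisfies
\[
\rho(f)=\max_n\frac{\E f(n(X))}{\E F(X)}.
\]
The maximum is attained by every policy in which $n(x)$ attains the maximum in $h(W(x))$ for all $x$. A nondecreasing policy of this kind exists.
\end{lemma}

The proof is in Appendix~\ref{app:ode}. From now on, $W$ refers to $c=\rho(f)$.

\paragraph*{Prices}
Let $x=(x_q)$ be a nonnegative vector indexed by the allowed widths. Put $Y=\sum_qq\,\Poi(x_q)$, with independent summands, and $\Phi(x)=\E f(Y)$. Define functions $z$ and $\Pi$ and a constant $c_0$ as follows.
\begin{itemize}
\item For arbitrary widths, $z=\Pi=\Phi$ and $c_0=2$.
\item For unit widths, $z=W$, $\Pi=\rho(f)F-W$ and $c_0=\rho(f)$.
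\end{itemize}
The price for width $q$ is $\pi_q=\partial\Pi/\partial x_q$. It equals $\E[f(Y+q)-f(Y)]$ in the first case and $h(W)$ in the second. In both cases:
\begin{enumerate}
\item[(P1)] $\pi_q$ is nonnegative and nonincreasing in every coordinate, $\pi_q(0)=f(q)$, and $\Pi(0)=0$.
\item[(P2)] $f(q_1+\dots+q_k)\le z(x)+\sum_i\pi_{q_i}(x)$ whenever $k\ge0$ and $q_1+\dots+q_k\le M$.
\item[(P3)] $\Pi+z=c_0\Phi$.
\end{enumerate}
For unit widths, (P2) is~\eqref{eq:dual}. For arbitrary widths, it follows by taking expectations in
\[
f\Bigl(\sum_iq_i\Bigr)\le f\Bigl(Y+\sum_iq_i\Bigr)\le f(Y)+\sum_i\bigl(f(Y+q_i)-f(Y)\bigr).
\]
Each slot uses the functions that belong to its own profile.

\paragraph*{Blocks}
Choose $\lambda$ with $L\le\lambda\le(100M^2)^{-3}$, and put $\eps=\lambda^{1/3}$ and $\eta=4\eps$. For a job $j$ and a period $P$, let $I=[r,d)$ be the intersection of the window with $P$. Call $P$ \emph{roomy} for $j$ if $|I|\ge p_j/\lambda$. In that case, the \emph{core} of $j$ in $P$ is $I$ with $\lceil\eps|I|\rceil\le2\eps|I|$ slots removed from each end.

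An interval $[s,s+2^k)$ is \emph{dyadic} if $2^k$ divides $s$, and \emph{admissible} if also $2^k\le\eps(s-r)$. For a slot $t$ of the core, $\{t\}$ is admissible, because $\eps(t-r)\ge\eps^2|I|\ge1$. The largest admissible interval $B$ that contains $t$ is a \emph{candidate block} of $j$. Candidate blocks have three properties.
\begin{enumerate}
\item[(B1)] $B\subseteq I$. Indeed, $B$ starts after $r$, and $|B|\le\eps|I|\le d-t$.

\item[(B2)] $p_j\le\eta|B|$. The dyadic parent of $B$ starts after $t-2|B|$ and is not admissible. So $2|B|>\eps(t-2|B|-r)$, which gives $|B|>\eps^2|I|/4\ge p_j/(4\eps)$.

\item[(B3)] If a candidate block $A$ of an earlier job meets $B$, then $A\supseteq B$. Both lie in $P$, and the earlier job had no larger value of $r$. So $B$ was admissible for that job too, and $A$ was maximal.
\end{enumerate}

\paragraph*{Tracks}
A \emph{track} is a pair $(B,q)$ consisting of a block and a width. It has an \emph{offset} $\theta$, uniform in $\{0,\dots,|B|-1\}$ and independent of all other offsets. Its \emph{positions} are $u=0,1,2,\dots$, and position $u$ corresponds to the slot $\min B+((\theta+u)\bmod|B|)$.

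A job appended to the track takes the next $p_j$ unused positions. The corresponding slots form its \emph{draft}. A draft stays on its track even if the job is then rejected. If $V_{B,q}$ positions of $(B,q)$ are in use, put
\[
x_q(t)=\sum_{B\ni t}\frac{V_{B,q}}{|B|}.
\]
By (B3), the vector $x(t)$ is constant on each candidate block of an arriving job.

Let $N_j(t)$ be the total width of the earlier jobs whose drafts contain $t$. Job $j$ is \emph{clean} if its draft does not wrap around the end of its block and $N_j(t)$ has a single value $N_j$ on the draft.

\begin{algorithm}
\caption{Shift-Fit}
\begin{algorithmic}[1]
\STATE Choose the mode \textsc{low} or \textsc{overflow} by one fair coin. For unit widths, always choose \textsc{low}.
\FOR{each arriving job $j$}
\STATE If $j$ has no candidate block, reject it and go to the next job.
\STATE Choose a candidate block $B$ with the largest price $\pi_{q_j}(x)$, breaking ties by a fixed rule.
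\STATE Append $j$ to the track $(B,q_j)$.
\IF{the mode is \textsc{low}, $j$ is clean, and $N_j+q_j\le M$}
\STATE run $j$ in its draft on machines $N_j+1,\dots,N_j+q_j$;
\ELSIF{the mode is \textsc{overflow}, $j$ is clean, and $N_j<M<N_j+q_j$}
\STATE run $j$ in its draft on machines $1,\dots,q_j$;
\ELSE
\STATE reject $j$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The ranges $(N_j(t),N_j(t)+q_j]$ of the jobs drafted onto a slot $t$ are disjoint, so both modes give feasible schedules. The choice of blocks does not depend on the offsets or on the coin. In the next two lemmas, $x(t)$ denotes the final vector, which is therefore not random.

\begin{lemma}\label{lem:price}
With $c_0$ maximized over the periods,
\[
\OPT\le(1+12M^2\eps)\,c_0\sum_t\Phi(x(t))+\frac{2\chi\,p_{\max}f_{\max}}{\lambda}.
\]
\end{lemma}

\begin{IEEEproof}
Let $y_j$ be the price of the block chosen for $j$, at the moment of choice, or $0$ if $j$ had no candidate. Abbreviate $z_t=z(x(t))$ and $\Pi_t=\Pi(x(t))$. Let $D_q(t)=f(q)-\pi_q(x(t))$ be the total fall in price at $t$. By (P1) and (P2), $0\le D_q(t)\le z_t$.

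Suppose that a job of width $q$ changes the vector on $B$ from $x$ to $x'$. It raises $x_q$ by $p_j/|B|\le\eta$. By (P1),
\[
p_jy_j\le|B|\Bigl(\Pi(x')-\Pi(x)+\eta\bigl(\pi_q(x)-\pi_q(x')\bigr)\Bigr).
\]
Summing over the jobs gives
\begin{equation}\label{eq:pay}
\sum_jp_jy_j\le\sum_t\Bigl(\Pi_t+\eta\sum_qD_q(t)\Bigr)\le\sum_t(\Pi_t+4M\eps z_t).
\end{equation}

Prices only fall, so $D_{q_j}(t)\ge f(q_j)-y_j$ on every core of $j$. We extend this inequality to the trimmed ends. For $t\in P$, consider the jobs $j$ of width $q$ whose window contains $t$ and for which $P$ is roomy. Let $\hat D_q(t)$ be the maximum of $D_q(t)$ and of their numbers $f(q)-y_j$.

Fix $\xi\ge0$. If $f(q)-y_j>\xi$, the core of $j$ lies in a maximal run of slots of $P$ with $D_q>\xi$. This run has some length $\ell\ge(1-4\eps)|I|$, and $I$ extends beyond it by at most $2\eps\ell/(1-4\eps)$ on each side. Hence
\[
|\{t:\hat D_q(t)>\xi\}|\le\frac{|\{t:D_q(t)>\xi\}|}{1-4\eps}.
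\]
Integrating over $\xi$, we obtain
\begin{equation}\label{eq:margin}
\sum_t\bigl(\hat D_q(t)-D_q(t)\bigr)\le8\eps\sum_tz_t .
\end{equation}

Set aside the $\lfloor p_{\max}/\lambda\rfloor$ slots on each side of each change of supply. They earn at most $2\chi p_{\max}f_{\max}/\lambda$. For any other slot $t$, its period is roomy for every job $j$ whose window contains $t$. Thus
\[
\pi_{q_j}(x(t))\le y_j+\hat D_{q_j}(t)-D_{q_j}(t).
\]
By (P2), the optimal schedule earns at $t$ at most
\[
z_t+\sum_{j\text{ running at }t}y_j+M\sum_q\bigl(\hat D_q(t)-D_q(t)\bigr).
\]
Sum over $t$, and use~\eqref{eq:pay}, \eqref{eq:margin} and (P3).
\end{IEEEproof}

For $t$ in the draft of $j$, define the \emph{credit} $\gamma_j(t)=f(N_j(t)+q_j)-f(N_j(t))$.

\begin{lemma}\label{lem:round}
The expected total credit of the clean jobs is at least $(1-44M^2\eps)\sum_t\Phi(x(t))$.
\end{lemma}

The proof is in Appendix~\ref{app:round}.

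\begin{theorem}\label{thm:rand}
Let $L\le\lambda\le(100M^2)^{-3}$. Shift-Fit satisfies
\[
\OPT\le c\,\bigl(1+100M^2\lambda^{1/3}\bigr)\,\E[\ALG]+\frac{2\chi\,p_{\max}f_{\max}}{\lambda},
\]
where $c=4$ for arbitrary widths and $c=\max_P\rho(f_P)$ for unit widths.
\end{theorem}

\begin{IEEEproof}
When $j$ is accepted, the actual load before it at a slot $t$ is at most $N_j(t)$. By concavity, accepting $j$ raises the profit of $t$ by at least $\gamma_j(t)$. A clean job with $N_j\ge M$ has no credit, and every other clean job is accepted in exactly one mode. For unit widths, that mode is \textsc{low}.

So $\E[\ALG]$ is at least half of the expected credit of the clean jobs, and at least all of it for unit widths. Combine Lemmas~\ref{lem:price} and~\ref{lem:round}, and note that $(1+12u)/(1-44u)\le1+100u$ for $u=M^2\eps\le1/100$.
\end{IEEEproof}


\subsection{Lower bounds for randomized algorithms}

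\begin{theorem}\label{thm:randlow}
For every profile $f$ and every $L>0$, $\Rand_1(f,L)\ge\rho(f)$.
\end{theorem}

\begin{IEEEproof}
Let $n$ be an optimal policy from Lemma~\ref{lem:ode}. Define $x(s)$ by $S(x(s))=e^{-s}$, and put $\nu(s)=n(x(s))$. Then $x(s)=\int_0^s\nu$. Use the blind script with $H=K^2$ steps that names $(\nu(i/K),1)$ in step $i$.

Consider the process in which every step that does not stop adds $1$ to the load with probability $\nu(i/K)/K$, with no cap on the load. Let $G_i(k)$ be its expected final score from step $i$ and load $k$. This function is an average of translates of $f$, so it is concave and nondecreasing. Every legal increment $a$ therefore satisfies
\[
\E\,G_{i+1}(k+a)\le G_{i+1}(k)+\frac{\nu(i/K)}{K}\bigl(G_{i+1}(k+1)-G_{i+1}(k)\bigr).
\]
By backward induction, no player scores more than $G_0(0)$ in expectation.

As $K\to\infty$, the stopping step divided by $K$ converges in law to an exponential variable $s$ of mean $1$, and $x(s)$ has the law of $X$. Given the stopping step, the load is a sum of independent Bernoulli variables, and it converges in law to $\Poi(x(s))$. All scores are bounded. Thus $G_0(0)\to\E F(X)$, and the adversary's expected score tends to $\E f(n(X))=\rho(f)\,\E F(X)$. Lemma~\ref{lem:race} applies for every $c<\rho(f)$.
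\end{IEEEproof}

The constant $4$ in Theorem~\ref{thm:rand} is the product of a factor $2$ from the prices and a factor $2$ from the coin. Both losses can be forced at once.

\begin{theorem}\label{thm:four}
For every $c<4$ there are $M$ and a profile $f$ such that $\Rand(f,L)\ge c$ for all $L>0$. For $c<1+\sqrt5$, the profile can be taken to be two-tier.
\end{theorem}

\begin{IEEEproof}
Choose positive integers $J$, $s$ and $Q$, and a real $\omega>0$. Let $M=Q^{J+1}$ and
\[
f(k)=\sum_{l=1}^{J+1}\mu_l\min\{k/Q^l,1\},\qquad
\mu_l=e^{s(l-1)}\ \ (l\le J),\qquad \mu_{J+1}=\omega e^{sJ}.
\]
The script is blind and has $J+1$ phases of $sK$ steps each. Phase $l$ names $(1,Q^l)$. It is reached with probability $\alpha^{l-1}$, where $\alpha=(1-1/K)^{sK}\le e^{-s}$. Since $f(Q^l)\ge\mu_l$, the adversary's expected score is at least
\begin{equation}\label{eq:adv}
(1-e^{-s})(J+\omega)-o(1)\qquad(K\to\infty).
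\end{equation}

Every strategy of the player can be described as follows. In each step that does not stop, an item of the named width is offered with probability $1/K$, and he may take it if it fits. Let the strategy run through all the steps, and impose the independent stop afterwards. Let $T$ be the number of items taken in the full run, so that $\E T\le s(J+1)$.

The final load $k$ satisfies
\[
\min\{k/Q^l,1\}\le\mathbf 1[\text{the race outlives phase }l]+\mathbf 1[\text{a phase-$l$ item is taken before the stop}]+\frac TQ ,
\]
because if both indicators vanish, every item held has width at most $Q^{l-1}$. Let $b_l$ be the probability of the second event, given that phase $l$ is reached. The player's expected score is then at most
\begin{equation}\label{eq:player}
\sum_{l\le J}b_l+\omega b_{J+1}+(J+\omega)e^{-s}+\frac{s(J+1)}{Q}\sum_l\mu_l .
\end{equation}
The last two terms become as small as we please if we take first $s$ and then $Q$ large.

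Let $u_l$ be the probability that the first item of the full run is taken in phase $l$, and put $u=u_1+\dots+u_J$. From the start of any phase, an offer precedes the stop with probability at most $1/2$, whatever happened earlier. Distinguishing whether the player is still empty at that point gives $b_l\le u/2+u_l$ for $l\le J$. An item of the last phase has width $M$ and fits only if the player is empty. So $b_{J+1}\le(1-u)/2$.

Take $\omega=J$. The first two terms of~\eqref{eq:player} total at most
\[
Ju/2+u+J(1-u)/2\le J/2+1 .
\]
Comparing with~\eqref{eq:adv}, we see that Lemma~\ref{lem:race} applies, for suitable $s$ and $Q$, to every $c<2J/(J/2+1)$. This bound tends to $4$ as $J\to\infty$.

For the second statement take $J=1$, so that $f$ is two-tier up to scaling. Let $\phi_i$ be the probability that the full run takes an item before step $i$. Then $\phi_i\le1-(1-1/K)^i$, and therefore
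\[
b_1=\sum_{i<sK}(\phi_{i+1}-\phi_i)(1-1/K)^{i+1}\le\sum_{i<sK}(\phi_{i+1}-\phi_i)(1-\phi_{i+1})\le u-\frac{u^2}2 .
\]
Hence $b_1+\omega b_2\le u-u^2/2+\omega(1-u)/2\le1/2+\omega^2/8$. At $\omega=\sqrt5-1$, the ratio $(1+\omega)/(1/2+\omega^2/8)$ equals $1+\sqrt5$.
\end{IEEEproof}

Taking $\chi=0$ and $\lambda=L$ in the upper bounds gives our main result.

\begin{corollary}\label{cor:main}
For a constant supply and every profile $f$,
\[
\lim_{L\to0}\Det_1(f,L)=\delta(f),\qquad \lim_{L\to0}\Rand_1(f,L)=\rho(f).
\]
With arbitrary widths,
\[
\sup_{M,f}\ \lim_{L\to0}\Rand(f,L)=4,\qquad \sup_{M,f}\ \lim_{L\to0}\Det(f,L)=\infty .
\]
\end{corollary}


\subsection{On changes of supply}

Some loss at a change of supply is unavoidable for deterministic algorithms, because a change can make a long window useless. Let $M=1$. Suppose that a busy slot earns $v\in(0,1)$ before time $T$, and earns $1$ from time $T$ on. Release at time $0$ a job of length $1$ with deadline $T+1$. An algorithm that does not place it in slot $T$ loses a factor of at least $1/v$.

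If the algorithm does place it there, release next a job of length $p$ with deadline $T+p$. This job can now run only before $T$. The algorithm earns at most $1+vp$, while $\OPT\ge p$. Both jobs satisfy $L_j\le L$ if $T\ge p/L$. Repeating the construction over many changes forces a ratio arbitrarily close to $1/v$, for every $L$. So Theorem~\ref{thm:det} cannot hold without a term that grows with $\chi$.


\section{Performance Evaluation}

Since both optimal ratios for equal widths are known, we can compare deterministic and randomized scheduling exactly. No simulation is involved.

\subsection{When randomization helps}

\begin{theorem}\label{thm:compare}
For every profile, $\rho(f)\le\delta(f)\le2$. Moreover, $\rho(f)=\delta(f)$ if and only if $f(k)=f(1)\min\{k,b\}$ for some $b\in\{1,\dots,M\}$. In that case, both equal $R_b$.
\end{theorem}

\begin{IEEEproof}
Concavity gives $h(f(k))\le f(k+1)-f(k)$. By induction, the solution of~\eqref{eq:rec} for $c=2$ is at least $f(k)$ at every index $k$. Hence $\delta:=\delta(f)\le2$.

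Return to the solution $w_k$ for $c=\delta$, and let $U$ be as in~\eqref{eq:U}. Write $N=\Poi(x)$ and $\bar U(x)=\E\,U(N)=\E\,w_N-\delta F(x)$. Then $\bar U$ is bounded, $\bar U(0)=0$, and $\bar U'(x)=-\E\,h(w_N)$. For any policy $n$,
\[
0=\int_0^\infty(S\bar U)'\,dx=\int_0^\infty S\,\bigl(\bar U'-\bar U/n\bigr)\,dx .
\]
The variable $X$ has density $S/n$. Adding the last identity to $\int_0^\infty(S/n)(f(n)-\delta F)\,dx$ yields
\begin{equation}\label{eq:gap}
\E f(n(X))-\delta\,\E F(X)=\int_0^\infty S(x)\;\E\Bigl[\frac{f(n(x))-w_N}{n(x)}-h(w_N)\Bigr]dx .
\end{equation}
The expression in brackets is never positive. By Lemma~\ref{lem:ode}, $\rho(f)\le\delta$.

Suppose that $\rho(f)=\delta$, and let $n$ be an optimal policy. Then the integrand in~\eqref{eq:gap} vanishes at some $x>0$. There, both $N=0$ and $N=M$ have positive probability. So $b=n(x)$ attains the maximum in both $h(0)$ and $h(f(M))$. This means that $f(b)=bf(1)$ and $f(b)=f(M)$, which forces $f(k)=f(1)\min\{k,b\}$.

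Conversely, for such a profile, $b$ attains the maximum in $h(w)$ for every $w\in[0,f(M)]$. The constant policy $n\equiv b$ is thus optimal and makes~\eqref{eq:gap} zero, so $\rho(f)=\delta$. Now $X$ is exponential with mean $b$, and $\Pr[\Poi(X)\ge i]=(b/(b+1))^i$. Therefore
\[
\rho(f)=b\Big/\sum_{i=1}^b\Bigl(\frac b{b+1}\Bigr)^i=R_b .
\]
\end{IEEEproof}

\begin{corollary}\label{cor:flat}
Consider non-preemptive utilization maximization on $M$ machines, with unit widths, immediate decisions and $L_j\le L$. A deterministic algorithm achieves ratio $R_M/(1-L)$, and no randomized algorithm achieves a ratio below $R_M$. In particular, on one machine randomization cannot beat $2$, however large the slack.
\end{corollary}

\subsection{Numerical values}

Table~\ref{tab} lists some limiting ratios. In its last row, $f(1)=1$ and $f(2)=3/2$. For $c=15/8$, recurrence~\eqref{eq:rec} gives $w_1=7/8$ and $w_2=3/2$, so $\delta=15/8$. An optimal policy switches from $n=1$ to $n=2$ at some point $x$, and integration gives
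\[
\rho=\max_{x\ge0}\ \frac{1+e^{-x}/2}{5/8+(19+6x)e^{-2x}/72}\approx1.772 .
\]

\begin{table}[h]
\centering
\caption{Optimal ratios for unit widths and a constant supply, as $L\to0$}
\label{tab}
\begin{tabular}{|l|c|c|}
\hline
profile & deterministic & randomized\\ \hline\hline
flat, $M=1$ & $2$ & $2$\\ \hline
flat, $M=2$ & $1.8$ & $1.8$\\ \hline
flat, $M=100$ & $\approx1.587$ & $\approx1.587$\\ \hline
two-tier, $M=2$, $g=1$, $v=1/2$ & $1.875$ & $\approx1.772$\\ \hline
\end{tabular}
\end{table}

At $L=0.05$, one of the values simulated in~\cite{WZYL}, the guarantee of Priced-Fit for unit widths and a constant supply is within $5.3\%$ of the best deterministic ratio. The guarantee of Shift-Fit needs much smaller $L$, and we have not tried to optimize its error term. The lower bounds use job lengths that span many orders of magnitude.


\section{Conclusions}

We have studied GDC-RM with immediate decisions and arbitrary job lengths, for a constant supply in the limit of patient jobs. With mixed widths, randomization lowers the worst-case ratio from unbounded to exactly $4$. With equal widths, it lowers the ratio from $\delta(f)$ to $\rho(f)$. This is a strict gain precisely when the marginal profit takes two or more positive values.

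Three questions remain open. The worst-case ratio for mixed widths and two-tier profiles is known only to lie in $[1+\sqrt5,4]$. The exact ratios for a fixed $L$ are not determined in general. Finally, our lower bounds rely on immediate decisions, so an algorithm that may postpone its answers could do better.


\appendix
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{The Price Equation}\label{app:ode}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:ode}]
Since $h$ is Lipschitz, \eqref{eq:ode} has a unique solution on $[0,\infty)$, and it depends continuously on $c$. Call $c\ge0$ \emph{low} if $W'(x)<0$ for some $x$, and \emph{high} if $W(x)>f(M)$ for some $x$. Both conditions are open.

If $W'(x_0)<0$, then $W'$ stays negative. Otherwise, at its first later zero, $W$ would be smaller and $F'$ no larger than at $x_0$, and~\eqref{eq:ode} would give $W'<W'(x_0)<0$ there. If instead $W(x_0)>f(M)$, then $h(W)<0$ and $W'>0$ from $x_0$ on. So no $c$ is both low and high.

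The value $c=0$ is low. On $[0,1]$ we have $F'\ge f(1)/e$, and $h(W)\le f(1)$ as long as $W\ge0$. For $c>e$ this gives $W'\ge(c/e-1)f(1)$ on $[0,1]$, so every sufficiently large $c$ is high. Since $[0,\infty)$ is connected, some $c$ is neither low nor high. Its solution is nondecreasing and stays in $[0,f(M)]$.

Take any such $c$ and any policy $n$. By the definition of $h$, at all but finitely many points,
\[
(SW)'=S\Bigl(cF'-h(W)-\frac Wn\Bigr)\le S\Bigl(cF'-\frac{f(n)}n\Bigr).
\]
The left side integrates to $0$ over $[0,\infty)$. Also $\int SF'=\E F(X)$ and $\int Sf(n)/n=\E f(n(X))$. Hence $\E f(n(X))\le c\,\E F(X)$, with equality if $n(x)$ always attains the maximum in $h(W(x))$.

The lines $w\mapsto(f(n)-w)/n$ have slopes that increase with $n$, so the smallest maximizer is nondecreasing in $w$. Composed with $W$, it is a nondecreasing policy that gives equality. Thus $c$ equals the stated maximum, and in particular it is unique.
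\end{IEEEproof}


\subsection{The Credit of Clean Jobs}\label{app:round}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:round}]
Let $N(t)$ be the total width of all drafts that contain $t$. The credits at $t$ add up to $f(N(t))$, so the expected credit of all jobs is $\Gamma=\sum_t\E f(N(t))$.

Suppose that a track $(B,q)$ has $y|B|$ positions in use. The number of them at a fixed slot of $B$ is $\lfloor y\rfloor$ or $\lceil y\rceil$, and has mean $y$. Among integer-valued variables with mean $y$, this law maximizes the expectation of every concave function, by Jensen's inequality for the linear interpolation. Different tracks are independent. Replacing these variables by Poisson variables one at a time gives $\E f(N(t))\ge\Phi(x(t))$.

It remains to show that the jobs that are not clean have expected credit at most $11M^2\eta\,\Gamma$.

Consider position $u$ of a track $(B,q)$, used by job $j$. At the slot of this position, the track itself contributes $q\lfloor u/|B|\rfloor$ to $N_j$. By (B3), every other track that can contribute has a block $A\supseteq B$. The law of its contribution is the same at all slots of $B$. So the expected credit $\bar\gamma_u$ of the position, given the offset of its own track, does not depend on that offset. All contributions are independent and stochastically nondecreasing in $u$. By concavity, $\bar\gamma_u$ is nonincreasing in $u$.

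A job that is not clean falls under at least one of three cases.

\emph{(a) Its draft wraps around.} This depends only on the offset of its own track, and has probability at most $p_j/|B|\le\eta$. Such jobs have expected credit at most $\eta\Gamma$.

\emph{(b) The contribution of its own track varies on its draft.} Then the job uses positions $k|B|-1$ and $k|B|$ for some $k\ge1$, and each $k$ accounts for at most one job. Among the positions $(k-1)|B|,\dots,k|B|-1$, at least $|B|/2$ precede the job. By the monotonicity of $\bar\gamma_u$, the job's expected credit is at most $2\eta$ times their total. Such jobs have expected credit at most $2\eta\Gamma$.

\emph{(c) Its draft is an interval on which the contribution of another track varies.} Fix the offset of the job's own track, and let $\sigma=(A,q')$ be another track with $A\supseteq B$. The contribution of $\sigma$ to $N_j$ is a constant plus $q'$ times the indicator of a cyclic arc of $A$. Each endpoint of this arc is uniformly distributed. So the event $E_\sigma$ that the contribution varies on the draft has probability at most $2p_j/|A|$. There are at most $M$ tracks for each of the sizes $|A|=|B|,2|B|,4|B|,\dots$, and therefore
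\[
\sum_\sigma\Pr[E_\sigma]\le4M\eta .
\]

The credit may be correlated with $E_\sigma$. To handle this, extend $f$ concavely by $f(k)=kf(1)$ for $k<0$, and put
\[
\gamma'_j(t)=f(N_j(t)-M+q_j)-f(N_j(t)-M).
\]
Let $\gamma^\sigma_j(t)$ be the credit computed after deleting the arc of $\sigma$ from $N_j(t)$. It does not depend on the offset of $\sigma$. Concavity gives $\gamma_j(t)\le\gamma_j^\sigma(t)\le\gamma'_j(t)$. Hence
\[
\E\bigl[\gamma_j(t)\mathbf 1_{E_\sigma}\bigr]\le\Pr[E_\sigma]\;\E\gamma^\sigma_j(t)\le\Pr[E_\sigma]\;\E\gamma'_j(t).
\]
At a fixed slot, the numbers $\gamma'_j(t)$ add up to $f(N(t)-M)-f(-M)$. This is $0$ if $N(t)=0$, and otherwise it is at most $f(N(t))+Mf(1)\le(M+1)f(N(t))$. Now sum over $\sigma$ and the slots of the draft, average over the fixed offset, and sum over the jobs. Case (c) accounts for at most $4M(M+1)\eta\Gamma$.

The three cases total at most $(3+4M(M+1))\eta\Gamma\le11M^2\eta\Gamma=44M^2\eps\,\Gamma$.
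\end{IEEEproof}

\end{document}
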